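# Edge-Popup Provably Finds Strong Lottery Tickets: From Score Dynamics to Dense Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly weighted network contains subnetworks that are accurate without any weight training. The existence of these strong lottery tickets is well understood, but edge-popup, the standard algorithm for finding them, has had no convergence guarantee. We analyze edge-popup on the hidden layers of fully connected networks of width $m$, at any fixed depth and mask density. For smooth activations and any fixed number of steps, the selected subnetwork has the same outputs and hidden features as a dense network of the same width trained by SGD, up to an error $\widetilde O(m^{-1/4})$. This holds in the feature-learning regime. For ReLU networks of polynomial width, edge-popup converges globally: it fits any finite dataset, generalizes at rate $T^{-1/2}$ against a universal kernel class, and uniformly approximates any continuous target. Both theorems extend to magnitude pruning with an unmasked update. The proofs show that a vanishing fraction of the edges, selected by the initial scores, stores the accumulated gradient.

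## 1 Introduction

Pruning can take the place of training. Zhou et al. (2019) and Ramanujan et al. (2020) found that a network with frozen random weights contains subnetworks, now called strong lottery tickets, that compete with trained models. Ramanujan et al. extract them with edge-popup. This algorithm attaches a score to each edge, uses only the top-scoring edges in the forward pass, and updates all scores in the backward pass. They observed that its accuracy approaches that of dense training as the width grows. They also conjectured that a large random network contains a subnetwork matching a trained network with the same number of parameters.

Subsequent theory has concentrated on existence. A random network can be pruned to approximate any sufficiently smaller target (Malach et al., 2020; Orseau et al., 2020; Pensia et al., 2020). These constructions read the weights of the target, so they do not explain how a ticket is learned from data. Christopherson et al. (2026) accordingly identify extraction as the central remaining difficulty.

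For edge-popup itself, the known guarantee is local: a swap of edges in one layer lowers the minibatch loss to first order (Ramanujan et al., 2020). To our knowledge, it has not been shown to reach small loss, or to approach dense training. The mask is discontinuous in the scores, and each swap changes a weight by its full magnitude. The algorithm also draws no fresh randomness with which to average out these jumps.

We resolve both questions for wide fully connected networks with fixed outer layers. Our choice of problem was prompted by a similar pruning rule in the analysis of imbalanced contrastive learning by Liao et al. (2026). There, units masked in the forward pass keep accumulating the gradient of the masked model, and learning is carried by a few "lucky" neurons singled out by the initialization. We borrow their term, and call an edge *lucky* if its initial score is close to the pruning threshold. This leads to three **contributions**.

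**First, edge-popup follows dense SGD at the same width.** The two methods produce the same predictions and features, step by step, up to $\widetilde O(m^{-1/4})$. For a fixed training horizon, this gives the comparison conjectured by Ramanujan et al. without enlarging the random network.

**Second, edge-popup converges globally on deep ReLU networks.** We prove an $O(T^{-1/2})$ regret bound at width polynomial in $T$, for every fixed density. It yields training and test guarantees, and an algorithmic form of the strong lottery ticket hypothesis.

**Third, magnitude pruning with an unmasked update satisfies the same theorems.** The earlier general bound for this method has an error floor set by the norm of the pruned weights (Lin et al., 2020). In wide networks we remove that floor.

### 1.1 Related Work

**Strong Lottery Tickets:** The existence theory has been extended to prescribed sparsity (Natale et al., 2024) and to quantized weights (Kumar & Natale, 2026). For neuron selection in two-layer networks there are guarantees through random features (Malach et al., 2020) and greedy search (Ye et al., 2020). Neither concerns score training. Christopherson et al. (2026) prove that a variant of edge-popup can represent every mask, and note that this does not ensure that a good mask is found.

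**Straight-Through Training:** The general convergence bounds for BinaryConnect (Li et al., 2017) and dynamic pruning (Lin et al., 2020) treat compression as a worst-case error. Recovery results exist for sparse linear regression (Mohamed et al., 2024) and for a two-layer binary model (Jeong et al., 2025). The closest wide-network result is that of Zhang et al. (2022), who derive a tangent kernel for binary weights under stochastic rounding. Edge-popup rounds deterministically, and our analysis also covers feature learning.

**Wide Networks and Dithering:** We use the feature-learning scaling of Yang & Hu (2021) and the lazy scaling of Chizat et al. (2019). Our ReLU argument follows the pattern of Allen-Zhu et al. (2019) and Cao & Gu (2019), and ends with the regret computation of Zinkevich (2003). That a uniform offset makes a quantizer unbiased is classical (Schuchman, 1964), and versions uniform over a signal class appear in compressed sensing (Xu & Jacques, 2020). We also use the leave-one-out method, as in Ma et al. (2020). The new ingredient is Lemma 3.1, which controls the top-$k$ mask along a trajectory that depends on the offsets themselves.

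## 2 Problem Formulation and Algorithm

**Conventions.** For $u,u'\in\mathbb R^m$ we use the normalized quantities $\langle u,u'\rangle=u^\top u'/m$ and $\|u\|=\|u\|_2/\sqrt m$. For matrices, $\|\cdot\|$ is the spectral norm. We write $X\prec Y$, or $X=\widetilde O(Y)$, if $|X|\le(\log m)^CY$ for a constant $C$ and all large $m$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $m$. Constants may depend on the depth, the density and the constants in the assumptions. Other dependences are stated explicitly.

**Model Architecture.** Inputs lie in the unit ball of $\mathbb R^d$. Given $\Theta_1,\dots,\Theta_L\in\mathbb R^{m\times m}$ with $L\ge1$, define

$$h_0=\sigma\Big(A\binom x1\Big),\qquad z_l=\Theta_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_\Theta(x)=\gamma\langle a,h_L\rangle .$$

The embedding $A$ and readout $a$ are random and stay fixed. The choice $\gamma=1$ is the feature-learning scaling, and $\gamma=\sqrt m$ is the usual Kaiming scale of the readout. Backpropagation computes

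$$g_L=a,\qquad b_l=\sigma'(z_l)\odot g_l,\qquad g_{l-1}=\Theta_l^\top b_l .$$

For a loss $\ell(f,y)$ with derivative $\ell'$ in $f$, the gradient in layer $l$ is

$$G_l(\Theta;x,y)=\frac\gamma m\,\ell'(f_\Theta(x),y)\,b_lh_{l-1}^\top .$$

**Pruning Algorithm.** Fix a density $p\in(0,1)$, and put $k=\lfloor pm^2\rfloor$ and $\theta=1-p$. The mask $\mathrm{Top}_k(S)$ marks the $k$ largest entries of $S$, with ties broken arbitrarily.

> **Algorithm 1: Edge-popup (Ramanujan et al., 2020)**
>
> **Require:** frozen weights $W_l$, initial scores $S_l^0=U_l$, step size $\eta$, examples $(x_t,y_t)$.
>
> For $t=0,1,\dots$ and every layer $l$:
> 1. **Select:** $M_l^t=\mathrm{Top}_k(S_l^t)$ and $\Theta_l^t=W_l\odot M_l^t$.
> 2. **Evaluate the subnetwork:** $f_t=f_{\Theta^t}$ and $G_l^t=G_l(\Theta^t;x_t,y_t)$.
> 3. **Update all scores:** $S_l^{t+1}=\big|S_l^t-\eta pm\,W_l\odot G_l^t\big|$, entrywise.

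The absolute value keeps the scores nonnegative, as in the original algorithm. The factor $pm$ only normalizes the step size.

**Dense Baseline.** Let $\bar M_l=\mathbf 1\{U_l>\theta\}$ and $V_l^0=W_l\odot\bar M_l$. Dense SGD trains all $m^2$ entries of each hidden matrix:

$$V_l^{t+1}=V_l^t-\eta\,G_l(V^t;x_t,y_t).$$

To compare the two methods, we define the *accumulated gradient* and the *rounding error* of Algorithm 1:

$$Z_l^t=-\eta\sum_{s<t}G_l^s,\qquad E_l^t=\Theta_l^t-V_l^0-Z_l^t. \tag{1}$$

If every $E_l^t$ vanished, Algorithm 1 would be dense SGD.

## 3 Theoretical Analysis

### 3.1 Key Insights of the Findings

We describe the mechanism informally, for $\gamma=1$, before stating the assumptions and results.

**(K1). Lucky edges do the learning.** A dense step asks a weight of size $m^{-1/2}$ to move by about $m^{-1}$. An edge cannot make so small a move, but it can switch on or off with probability about $m^{-1/2}$. For a uniform score $U$ and a small fixed displacement $D$,

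$$\mathbb E\big[\mathbf 1\{U+D>\theta\}-\mathbf 1\{U>\theta\}\big]=D .$$

About $\sqrt m$ edges therefore flip in each row. Together they deliver the requested update, with fluctuations of order $m^{-1/4}$.

**(K2). One draw of the scores serves the whole run.** The displacements depend on the initial scores, so the identity above does not apply directly. However, the accumulated gradient has rank at most $T$. It has $O(Tm)$ degrees of freedom, against about $m^{3/2}$ lucky edges. This permits a bound that is uniform over trajectories.

**(K3). Under magnitude pruning, threshold crossings supply the missing gradient.** The surviving weights carry a fraction $p$ of each update. With a uniform initialization, the edges that cross the threshold carry the remaining fraction $1-p$.

**Table 1: Main notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $W$ | Frozen weights | $U$ | Initial scores |
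| $\Theta^t$ | Pruned weights | $V^t$ | Dense SGD weights |
| $Z^t$ | Accumulated gradient | $E^t$ | Rounding error |
| $p$ | Density | $\gamma$ | Output scale |

### 3.2 Assumptions

The first assumption is in force throughout. Up to a constant gain, it covers the normal and signed-constant weights of Ramanujan et al. (2020). It also covers their uniform scores, since rescaling the scores and the step size together leaves the masks unchanged.

**Assumption 3.1 (Initialization).** $W_l=\Xi_l/\sqrt{pm}$, where the entries of $\Xi_l$ are i.i.d. from a fixed symmetric sub-Gaussian law of variance one. The entries of $U_l$ are uniform on $[0,1]$, those of $A$ are standard normal, and those of $a$ are uniform signs. All are independent.

In particular, the dense baseline starts from i.i.d. symmetric weights of variance $1/m$. The next assumption is used for the comparison with SGD. It allows GELU, SiLU, softplus and tanh, with the logistic loss or with the squared loss on bounded labels.

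**Assumption 3.2 (Smooth model).** $\sigma'$ is bounded and Lipschitz. Uniformly in $y$, $\ell'(0,y)$ is bounded and $\ell'(\cdot,y)$ is Lipschitz.

For global convergence we use the following assumption in its place.

**Assumption 3.3 (ReLU model).** $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1\{z>0\}$. The loss is convex and 1-Lipschitz in $f$, and $\ell'$ is a subgradient.

### 3.3 Formal Theoretical Results

Lemma 3.1 bounds the rounding error. Theorems 3.1 and 3.2 apply it to edge-popup, and Theorem 3.3 treats magnitude pruning.

#### 3.3.1 Edge-Popup

Lemma 3.1 says that the mask acts like the accumulated gradient on vectors with bounded entries. It requires only that past forward and backward signals be close to such vectors. The proof is in Appendix C.

**Lemma 3.1 (The mask stores the gradient).** *Let $1\le T\le m$, $\omega\ge m^{-1/2}$ and $K\ge1$ be deterministic, with $\omega K^2\prec1$. Put $\chi=K\sqrt{T\omega}\,m^{-1/4}$. W.o.p., the following holds simultaneously for all training sequences, all layers $l$ and all $t\le T$. Suppose that*

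$$-\eta G_l^s=\frac{\omega}{Tm}\varphi_s\psi_s^\top\qquad(s<t),$$

*where, in the norm $\|\cdot\|$, each $\varphi_s$ is within $\epsilon\le\frac12$ of the cube $[-\frac12,\frac12]^m$, and each $\psi_s$ is within $\epsilon'\le\frac12$ of it. Then:*

*(a) $\|Z_l^t\|\le\omega$ and $\|E_l^t\|+\|\Theta_l^t\|\prec1$. The masks $M_l^t$ and $\bar M_l$ differ in $\widetilde O(\omega m^{3/2})$ entries.*

*(b) For every $u\in[-1,1]^m$,*

$$\|E_l^tu\|\prec\chi+\omega K\epsilon+\frac{\epsilon'}K,\qquad\|(E_l^t)^\top u\|\prec\chi+\omega K\epsilon'+\frac\epsilon K .$$

Our first theorem compares the two algorithms on the same examples and with the same $\eta$. It is proved in Appendix D.

**Theorem 3.1 (Edge-popup follows dense SGD).** *Let Assumption 3.2 hold, let $\gamma=1$, and fix $T$ and $\eta$. For any deterministic training sequence and test input $x$, w.o.p., for all $t\le T$,*

$$|f_{\Theta^t}(x)-f_{V^t}(x)|+\max_l\big\|h_l(x;\Theta^t)-h_l(x;V^t)\big\|\prec m^{-1/4}.$$

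*Moreover, $M_l^t$ and $M_l^0$ differ in a fraction $\widetilde O(m^{-1/2})$ of their entries. The constants may depend on $T$ and $\eta$, but not on $d$ or the data.*

**Remark 1:** At $\gamma=1$ a dense step moves the hidden features by order one, so the theorem is not a linearization at initialization. The subnetwork keeps a fraction $p$ of the edges of the very architecture it imitates. A union bound extends the conclusion to any test set of polynomial size.

The second theorem lets the horizon grow with the width. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Sigma(x,x')=\mathbb E\langle h_0(x),h_0(x')\rangle$. Write $\ell'_t=\ell'(f_t(x_t),y_t)$. The proof is in Appendix E.

**Theorem 3.2 (Global convergence).** *Let Assumption 3.3 hold. Fix $\kappa\in(0,\frac12)$, put $\nu=\min(\kappa,\frac12-\kappa)$, and let*

$$\gamma=m^\kappa,\qquad\eta=\gamma^{-2}T^{-1/2},\qquad m\ge T^{26/\nu}.$$

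*Let $\mathcal X$ be a deterministic set of $m^{O(1)}$ inputs. W.o.p., for every sequence of examples with inputs in $\mathcal X$ and every $F\in\mathcal H$,*

$$\frac1T\sum_{t<T}\big[\ell(f_t(x_t),y_t)-\ell(F(x_t),y_t)\big]\le\frac1T\sum_{t<T}\ell'_t\,\big(f_t(x_t)-F(x_t)\big)\le\frac{C(1+\|F\|_{\mathcal H}^2)}{\sqrt T}. \tag{2}$$

*The constant $C$ depends only on $L$, $p$ and the weight law. The event does not depend on the loss.*

Since (2) holds for all sequences at once, the examples may be chosen adaptively. By *worst-example training* we mean Algorithm 1 with the absolute loss, run at each step on an example with the largest current error.

**Corollary 3.1 (Finding strong lottery tickets).** *In the setting of Theorem 3.2:*

*(a) Test risk. For i.i.d. examples, let $R(f)=\mathbb E\,\ell(f(x),y)$ and assume that $R(0)$ is finite. Then, for every $F\in\mathcal H$ and large $m$,*

$$\mathbb E\,\frac1T\sum_{t<T}R(f_t)\le R(F)+\frac{C(1+\|F\|_{\mathcal H}^2)}{\sqrt T}.$$

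*(b) Interpolation. Take $n$ distinct inputs with labels in $[-1,1]$, and let $\lambda_{\min}>0$ be the least eigenvalue of their Gram matrix under $\Sigma$. W.o.p., worst-example training reaches, within $T$ steps, a subnetwork whose largest training error is at most $C(1+n/\lambda_{\min})/\sqrt T$.*

*(c) Uniform approximation. Fix $d$, a continuous target $F^\star$ on the ball, and $\varepsilon>0$. There is a $T$, independent of $m$, such that w.o.p. worst-example training on a minimal $1/m$-net labeled by $F^\star$ reaches $\sup_x|f_t(x)-F^\star(x)|\le\varepsilon$ for some $t<T$.*

*(d) Kaiming readout. Take instead $\gamma=\sqrt m$, the logistic loss, $\eta=m^{-3/4}T^{-1/2}$ and $m\ge T^{104}$. If $y_t\in\{\pm1\}$ and $y_tF(x_t)\ge1$ for all $t$, then w.o.p. the fraction of steps with $y_tf_t(x_t)\le0$ is at most $C(1+\|F\|^2_{\mathcal H})/\sqrt T$.*

**Remark 2:** Every $f_t$ is a single subnetwork of the random network, with exactly $k$ edges in each hidden matrix. No masks are averaged. Any fixed density works, so a sufficiently wide network needs no search over $p$.

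#### 3.3.2 Magnitude Pruning with Unmasked Update

We now let the weights serve as their own scores (Wortsman et al., 2019; Lin et al., 2020). This is the edge-level form of the rule studied by Liao et al. (2026). Let the $\Xi_l$ be random signs, put $c_p=\sqrt{3/(1+\theta+\theta^2)}\ge1$, and run

$$\widehat W_l^0=c_pW_l\odot U_l,\qquad M_l^t=\mathrm{Top}_k(|\widehat W_l^t|),\qquad\Theta_l^t=\widehat W_l^t\odot M_l^t,\qquad\widehat W_l^{t+1}=\widehat W_l^t-\eta G_l^t. \tag{3}$$

The initial weights are uniform on a symmetric interval. The baseline now starts from $V_l^0=\widehat W_l^0\odot\bar M_l$, whose entries again have variance $1/m$. The next theorem is proved in Appendix F.

**Theorem 3.3 (No pruning error floor).** *Lemma 3.1 and Theorems 3.1 and 3.2 hold for the iteration (3).*

**Remark 3:** The bounds of Lin et al. (2020) contain an additive term proportional to $\|\widehat W^t-\Theta^t\|_F^2$. Here that quantity is of order $m$ already at initialization, yet it does not enter our bounds. Their results apply to general smooth objectives, whereas ours use the width and the random initialization.

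## 4 Limitation

We treat fully connected networks and single-example updates without momentum. We mask only the hidden matrices, while the original experiments also mask the outer layers. Theorem 3.1 needs a smooth activation and a fixed horizon, and its logarithmic factor grows quickly with $T$. Theorem 3.2 operates in the kernel regime, and its width exponent is far from practical. We report no experiments.

## 5 Conclusion

In wide networks, edge-popup carries out gradient descent by flipping the few edges whose scores start near the threshold. It therefore matches dense training at the same width over any fixed horizon, and it finds strong lottery tickets in deep ReLU networks. The same mechanism explains why magnitude pruning with an unmasked update loses no part of the gradient to leading order. Natural next steps are to lower the width requirement and to control long horizons in the feature-learning regime.

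## A Overview of the Appendix and Proof Sketch

Appendix B collects the probabilistic facts about the weights and scores. Appendix C derives Lemma 3.1 from them by a deterministic argument. Appendices D, E and F prove the three theorems in order.

For Lemma 3.1, we first show that the top-$k$ threshold barely moves, so that only lucky edges flip. On rows and columns with moderate signals, a uniform Bernstein bound shows that the flips reproduce the gradient. The remaining rows and columns are few, and counting their lucky edges suffices.

For Theorem 3.1, a leave-one-out argument shows that all signals of dense SGD have small entries. As long as edge-popup stays close to that run, Lemma 3.1 applies and keeps it close for one more operation. For Theorem 3.2, the untrained network plays the role of the dense run, and edge-popup reduces to online gradient descent in a Hilbert space.

## B Notations and Lemmas

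**Notations.** Logarithms are natural and $m$ is large. Indicators, inequalities and the addition of a scalar act entrywise on matrices. The vector $u_I$ equals $u$ on $I$ and zero elsewhere. In Appendices B, C and F we fix a layer and drop its index. For $T,\omega,K$ as in Lemma 3.1, put

$$\rho=\frac{\omega\log^2m}{\sqrt m},\qquad\mu=\frac{\omega K^2}{\sqrt m}.$$

Then $\rho m\ge\log^2m$, $\mu\prec m^{-1/2}$, and $\mu\le\sqrt{T\mu}=\chi$.

A *scale* is a number $2^n\rho$ with $n\ge0$ an integer. The matrix $\Gamma_\lambda=\mathbf 1\{|U-\theta|\le\lambda\}$ marks the lucky edges at scale $\lambda$. Let $\lambda_0$ be the least scale exceeding $112\rho\log^2m$, so that $\lambda_0\prec\omega/\sqrt m$.

**Concentration Bounds.** Besides the scalar Chernoff, Hoeffding and Bernstein inequalities, we use two facts from Vershynin (2018).

**(T1)** An $m\times m$ matrix with independent centered entries of sub-Gaussian norm at most $R$ has norm at most $CR\sqrt m$ with probability at least $1-2e^{-m}$.

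**(T2)** Let $\xi$ be a row or column of $V_l^0$, or let $\xi=a/\sqrt m$. If $u$ and $B$ are independent of $\xi$, then by the Hoeffding and Hanson–Wright inequalities, w.o.p.,

$$|\xi^\top u|\le\|u\|\log m,\qquad\big|\xi^\top B\xi-\tfrac1m\operatorname{tr}B\big|\le\|B\|\frac{\log m}{\sqrt m}.$$

We also use the deterministic inequality

$$\big\|B\odot(\beta_i^\top\zeta_j)_{ij}\big\|\le\|B\|\max_i\|\beta_i\|_2\max_j\|\zeta_j\|_2. \tag{4}$$

To see it, expand the bilinear form over the coordinates of $\beta_i$ and $\zeta_j$, and apply Cauchy–Schwarz.

The first lemma records the size of the weights and the distribution of the lucky edges.

**Lemma B.1 (Properties at initialization).** *W.o.p.:*

*(a) $\max_{ij}|\Xi_{ij}|\le\log m$, $\|W\|+\|V^0\|\le C$, and $\|\bar M-p\|+\|\Xi\odot\Xi-1\|\prec\sqrt m$.*

*(b) For every scale $\lambda$, each row and column of $\Gamma_\lambda$ has at most $4\lambda m$ ones. Each $I\times J$ submatrix of $\Gamma_\lambda$ has norm at most*

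$$2\lambda\sqrt{|I||J|}+\sqrt{m\min(\lambda,1)}\,\log m .$$

*(c) At most $k-\lambda_0m^2/4$ entries of $U$ exceed $\theta+\lambda_0/2$, and at least $k+\lambda_0m^2/4$ exceed $\theta-\lambda_0/2$.*

*Proof.* (a) Use the sub-Gaussian tail bound and (T1). For $\Xi\odot\Xi$, apply (T1) after centering the variables $\min(\Xi_{ij}^2,\log^2m)$, whose mean is within $1/m$ of one.

(b) The claims are trivial for $\lambda\ge1$, which leaves $O(\log m)$ scales. The entries of $\Gamma_\lambda$ are i.i.d. Bernoulli with mean at most $2\lambda$, and $\lambda m\ge\log^2m$. Chernoff's bound gives the row and column counts. The matrix Bernstein inequality (Tropp, 2012) gives

$$\Pr\big(\|\Gamma_\lambda-\mathbb E\Gamma_\lambda\|\ge\tau\big)\le2m\exp\Big(-\frac{\tau^2/2}{2\lambda m+\tau/3}\Big).$$

For $\tau=\sqrt{\lambda m}\log m\le\lambda m$, this is at most $2me^{-\log^2m/5}$. An $I\times J$ submatrix of $\mathbb E\Gamma_\lambda$ has norm at most $2\lambda\sqrt{|I||J|}$.

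(c) Either failure requires a binomial variable with $m^2$ trials to deviate from its mean by at least $\lambda_0m^2/4-1\ge m\log^2m$. Apply Hoeffding's inequality. ∎

The second lemma makes the identity in (K1) uniform over low-rank displacements.

**Lemma B.2 (Uniform dithering).** *W.o.p., the following holds for every matrix*

$$\Delta_{ij}=p\omega W_{ij}\,\beta_i^\top\zeta_j-\vartheta,\qquad\beta_i,\zeta_j\in\mathbb R^T,\quad\|\beta_i\|_2,\|\zeta_j\|_2\le K,\quad|\vartheta|\le\lambda_0 .$$

*If $N$ is a binary matrix with $\mathbf 1\{U+\Delta>\theta\}\le N\le\mathbf 1\{U+\Delta\ge\theta\}$, then for all $u,u'\in[-1,1]^m$,*

$$\big|\big\langle u',\big(W\odot(N-\bar M-\Delta)\big)u\big\rangle\big|\prec\chi\|u'\|+\frac T{\sqrt m}. \tag{5}$$

*Proof.* Condition on $\Xi$ with $\max|\Xi_{ij}|\le\log m$. Then $|W_{ij}|\prec m^{-1/2}$ and $|\Delta_{ij}|\le\rho K^2+\lambda_0\prec\mu$. In particular, $|\Delta_{ij}|<\min(p,1-p)$.

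First restrict all coordinates of $(\beta,\zeta,\vartheta,u,u')$ to the grid $m^{-4}\mathbb Z$. There are $\exp(O(Tm\log m))$ such tuples. For a fixed tuple, the variables

$$X_{ij}=\mathbf 1\{U_{ij}+\Delta_{ij}>\theta\}-\bar M_{ij}-\Delta_{ij}$$

are independent, centered and bounded by 2, with variances at most $|\Delta_{ij}|$. The sum $\frac1m\sum_{ij}u'_iW_{ij}X_{ij}u_j$ therefore has terms of size $\widetilde O(m^{-3/2})$ and variance $\widetilde O(\mu\|u'\|^2/m)$.

Put $\tau=Tm\log^2m$. By Bernstein's inequality, this sum obeys the bound in (5) with probability at least $1-2e^{-\tau}$. The number of entries with $|U_{ij}+\Delta_{ij}-\theta|\le m^{-2}$ has mean at most 2. By Chernoff's bound it is at most $\tau$ with probability at least $1-e^{-\tau}$. A union bound gives both properties for all grid tuples.

Now round an arbitrary tuple toward zero to the grid. This preserves the constraints, does not increase $\|u'\|$, and changes each $\Delta_{ij}$ by at most $m^{-2}$. Hence $N$ differs from the indicator matrix of the rounded tuple in at most $\tau$ entries. These contribute $\widetilde O(\tau m^{-3/2})=\widetilde O(T/\sqrt m)$. The remaining changes, in $\Delta$, $u$ and $u'$, contribute $\widetilde O(m^{-3/2})$. ∎

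## C The Rounding Error

### C.1 Useful Lemmas

We prove a statement about general score matrices, which also serves in Appendix F. Let

$$Z_{ij}=\frac\omega m\beta_i^\top\zeta_j,\qquad\beta_i,\zeta_j\in\mathbb R^T,\qquad\|\beta_i\|_2\le v_i,\quad\|\zeta_j\|_2\le w_j,\quad\|v\|,\|w\|\le1 .$$

Thus $\|Z\|\le\|Z\|_F\le\omega$. Define

$$I=\{i:v_i\le K\},\quad J=\{j:w_j\le K\},\quad\epsilon_v=\|v_{I^c}\|,\quad\epsilon_w=\|w_{J^c}\| .$$

For a number $s\ge0$, let $\hat s$ be the least power of two that is at least $\max(s,1)$. Put $D=pm\,W\odot Z$, and let $S$ be any matrix such that

$$|S_{ij}-U_{ij}|\le\rho v_iw_j\ \text{ for all }i,j,\qquad S_{ij}=U_{ij}+D_{ij}\ \text{ whenever }U_{ij}>\rho v_iw_j. \tag{6}$$

Finally, let $M=\mathrm{Top}_k(S)$ and $E=W\odot(M-\bar M)-Z$. An edge is *flipped* if $M_{ij}\ne\bar M_{ij}$.

**Lemma C.1.** *On the events of Lemmas B.1 and B.2, for all such $Z$ and $S$:*

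*(a) Every flipped edge satisfies $|U_{ij}-\theta|\le2\lambda_0\hat v_i\hat w_j$. There are $\widetilde O(\omega m^{3/2})$ flipped edges, and $\|E\|\prec1$.*

*(b) For $u\in[-1,1]^m$, we have $\|Eu\|\prec\chi+\omega K\epsilon_v+\epsilon_w/K$. The same holds for $E^\top$ with $\epsilon_v$ and $\epsilon_w$ exchanged.*

*Proof.* **Step 1: Counting lucky edges.** For a scale $\lambda$, let $B_\lambda$ have entries $\mathbf 1\{|U_{ij}-\theta|\le\lambda\hat v_i\hat w_j\}$. We have $\|\hat v\|,\|\hat w\|\le3$. Since $v_i,w_j\le\sqrt m$, each of $\hat v$ and $\hat w$ takes at most $\log m$ values.

Their level sets split $B_\lambda$ into at most $\log^2m$ blocks. A block $I'\times J'$ is a submatrix of $\Gamma_{\lambda'}$, where $\lambda'=\lambda\hat v_i\hat w_j$ is a scale with $\lambda'\sqrt{|I'||J'|}\le9\lambda m$. By Lemma B.1(b), its norm is at most $18\lambda m+\sqrt m\log m$. Its number of ones is at most $\sqrt{|I'||J'|}$ times its norm, hence at most

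$$2\lambda'|I'||J'|+\sqrt{\lambda'm|I'||J'|}\,\log m\le3\lambda'|I'||J'|+m\log^2m .$$

Summing over the blocks, and writing $\#$ for the number of ones, we get

$$\|B_\lambda\|\prec\lambda m+\sqrt m,\qquad\#B_\lambda\le27\lambda m^2+m\log^4m\le28\lambda m^2\log^2m. \tag{7}$$

**Step 2: Locating the threshold.** Let $\theta'$ be the $k$-th largest entry of $S$. If $U_{ij}\le\theta+\lambda_0/2$ and $S_{ij}>\theta+\lambda_0$, then $|U_{ij}-\theta|\le|S_{ij}-U_{ij}|$. By (6), the edge lies in $B_\rho$. By (7), $\#B_\rho<\lambda_0m^2/4$. Lemma B.1(c) now shows that fewer than $k$ scores exceed $\theta+\lambda_0$.

In the same way, more than $k$ scores are at least $\theta-\lambda_0$. Hence $|\theta'-\theta|\le\lambda_0$. A flipped edge therefore satisfies

$$|U_{ij}-\theta|\le\rho v_iw_j+\lambda_0\le2\lambda_0\hat v_i\hat w_j .$$

So $|W\odot(M-\bar M)|\le\widetilde O(m^{-1/2})B_{2\lambda_0}$ entrywise. Part (a) follows from (7), since $\lambda_0\prec\omega/\sqrt m$ and $\omega\prec1$.

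**Step 3: Rows and columns with large signals.** Decompose

$$Eu=Eu_{J^c}+(Eu_J)_{I^c}+(Eu_J)_I .$$

Since $\|u_{J^c}\|\le\sqrt{|J^c|/m}\le\epsilon_w/K$, the first term has norm $\widetilde O(\epsilon_w/K)$.

In row $i$, the flipped edges with $j\in J$ are lucky at scale $2\lambda_0\hat v_i\hat K$. By Lemma B.1(b), there are $\widetilde O(\omega K\hat v_i\sqrt m)$ of them. Also $|(Zu_J)_i|\le\omega v_i$. Therefore

$$|(Eu_J)_i|\prec\omega K\hat v_i\qquad\text{for every }i. \tag{8}$$

On $I^c$ we have $\hat v_i\le2v_i$, so the second term has norm $\widetilde O(\omega K\epsilon_v)$.

**Step 4: The main block.** Set $\beta_i=0$ off $I$ and $\zeta_j=0$ off $J$, and form $\Delta$ as in Lemma B.2 with $\vartheta=\theta'-\theta$. On $I\times J$ we have $\Delta=D-\vartheta$ and

$$\mathbf 1\{U+\Delta>\theta\}\le M\le\mathbf 1\{U+\Delta\ge\theta\}.$$

Indeed, if $U_{ij}>\rho K^2$, then $S_{ij}=U_{ij}+D_{ij}$. Otherwise both $S_{ij}$ and $U_{ij}+D_{ij}$ are at most $2\rho K^2<\theta'$, and all three terms vanish.

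Since $W\odot D=\Xi\odot\Xi\odot Z$, on $I\times J$ we can write

$$E=W\odot(M-\bar M-\Delta)+(\Xi\odot\Xi-1)\odot Z-\vartheta W .$$

On this block the last two terms have norm $\widetilde O(\mu)$, by (4) and Lemma B.1(a). Lemma B.2 thus gives

$$|\langle u',Eu_J\rangle|\prec\chi\|u'\|+T/\sqrt m$$

for every $u'\in[-1,1]^m$ supported on $I$.

Let $e=(Eu_J)_I$ and suppose that $e\ne0$. By (8), $\|e\|_\infty\prec\omega K^2$. Taking $u'=e/\|e\|_\infty$ yields

$$\|e\|^2\prec\chi\|e\|+\frac{T\omega K^2}{\sqrt m}=\chi\|e\|+\chi^2 .$$

Hence $\|e\|\prec\chi$, which proves the bound for $E$. The hypotheses are symmetric under transposition, and we take Lemma B.2 to hold for the transposed matrices as well. This gives the bound for $E^\top$. ∎

### C.2 Proof of Lemma 3.1

Put $\beta_i=T^{-1/2}(\varphi_{s,i})_{s<t}$ and $\zeta_j=T^{-1/2}(\psi_{s,j})_{s<t}$, padded with zeros. Let $v_i=\|\beta_i\|_2$ and $w_j=\|\zeta_j\|_2$. Then $Z^t_{ij}=\frac\omega m\beta_i^\top\zeta_j$. Also $\|v\|,\|w\|\le1$, because $\|\varphi_s\|,\|\psi_s\|\le1$.

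Comparing each $\varphi_s$ with its nearest point in the cube gives $v_i\le\frac12+e_i$ for a vector $e$ with $\|e\|\le\epsilon$. If $v_i>K\ge1$, then $v_i\le2e_i$. Hence $\epsilon_v\le2\epsilon$, and likewise $\epsilon_w\le2\epsilon'$.

By Cauchy–Schwarz, the absolute values of the increments applied to the score of edge $(i,j)$ sum to at most $p\omega|W_{ij}|v_iw_j\le\rho v_iw_j$. Each step moves a nonnegative score by at most the absolute value of its increment. If $U_{ij}>\rho v_iw_j$, the absolute value in Algorithm 1 never acts on this edge. So $S^t$ satisfies (6), and Lemma C.1 applies. Finally, $\|\Theta^t\|\le\|V^0\|+\omega+\|E^t\|\prec1$. ∎

## D Comparison with Dense SGD

### D.1 Useful Lemmas

A *run* is the list of vectors

$$h_0^t,\ z_1^t,\ h_1^t,\dots,h_L^t,\ g_L^t,\ b_L^t,\dots,g_1^t,\ b_1^t\qquad(t=0,\dots,T),$$

in the order in which they are computed. With $r_s=-\eta\,\ell'(\langle a,h_L^s\rangle,y_s)$, its linear operations are

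$$z_l^t=P_l^th_{l-1}^t+\sum_{s<t}r_s\langle h_{l-1}^s,h_{l-1}^t\rangle b_l^s,\qquad g_{l-1}^t=(P_l^t)^\top b_l^t+\sum_{s<t}r_s\langle b_l^s,b_l^t\rangle h_{l-1}^s. \tag{9}$$

Dense SGD is the run with $P_l^t=V_l^0$. By (1), edge-popup is the run with $P_l^t=V_l^0+E_l^t$. In this appendix, plain letters refer to dense SGD and tildes to a second run on the same data. A run has a constant number of positions, so the logarithmic exponents may increase from one position to the next.

**Lemma D.1 (Stability).** *Assume $\|V_l^0\|\le C$ for all $l$. Fix a position and $\delta\le1$. Suppose that every earlier vector $u$ satisfies $\|u\|_\infty\prec1$ and $\|u-\tilde u\|\prec\delta$.*

*If the position is one of the operations (9), write its first term as $Pu$ in the dense run and as $\tilde P\tilde u$ in the second run. Suppose in that case that*

$$\|\tilde P\|\prec1,\qquad\min\big(\|(P-\tilde P)u\|,\ \|(P-\tilde P)\tilde u\|\big)\prec\delta .$$

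*Then the two vectors at this position differ by $\widetilde O(\delta)$ in $\|\cdot\|$.*

*Proof.* The vectors $h_0^t$ and $g_L^t$ are the same in both runs. The operation $h=\sigma(z)$ is Lipschitz. For $b$, use $\|g\|_\infty\prec1$ in

$$b-\tilde b=(\sigma'(z)-\sigma'(\tilde z))\odot g+\sigma'(\tilde z)\odot(g-\tilde g).$$

All earlier vectors of both runs have norm $\widetilde O(1)$. The scalar coefficients in (9) are therefore $\widetilde O(1)$ and differ by $\widetilde O(\delta)$, so the sums differ by $\widetilde O(\delta)$. For the first terms, use either of the identities

$$Pu-\tilde P\tilde u=(P-\tilde P)u+\tilde P(u-\tilde u)=(P-\tilde P)\tilde u+P(u-\tilde u).\qquad∎$$

**Lemma D.2 (Dense signals have small entries).** *W.o.p., every vector $u$ of the dense run satisfies $\|u\|_\infty\prec1$.*

*Proof.* For each of the $2Lm$ rows and columns $\xi$ of the matrices $V_l^0$, run dense SGD from the initialization in which $\xi$ is replaced by zero. This auxiliary run is independent of $\xi$. By (T2), w.o.p., $|\xi^\top\tilde u|\le\|\tilde u\|\log m$ for every $\xi$ and every vector $\tilde u$ of its run. We may also assume that $\|\xi\|_2\le\|V_l^0\|\le C$ and, by Gaussian tails, that $\|h_0^t\|_\infty\prec1$.

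We prove by induction over the positions that $\|u\|_\infty\prec1$, and that $\|u-\tilde u\|\prec m^{-1/2}$ for all auxiliary runs. Suppose both claims hold at earlier positions.

In (9), the matrix $P-\tilde P$ is $0$, $\mathbf e_i\xi^\top$ or $\xi\mathbf e_i^\top$, where $\mathbf e_i$ is a coordinate vector. Its argument is an earlier vector, so

$$\|\mathbf e_i\xi^\top\tilde u\|=\frac{|\xi^\top\tilde u|}{\sqrt m}\prec m^{-1/2},\qquad\|\xi\mathbf e_i^\top u\|=\frac{\|\xi\|_2|u_i|}{\sqrt m}\prec m^{-1/2}.$$

Lemma D.1 gives the second claim at the current position.

For the first claim, a coordinate of $Pu$ equals $\xi^\top u$ for some row or column $\xi$. Comparing with the run that omits $\xi$ gives

$$|\xi^\top u|\le|\xi^\top\tilde u|+\|\xi\|_2\sqrt m\,\|u-\tilde u\|\prec1 .$$

The sums in (9) and the coordinatewise operations also preserve the bound $\|\cdot\|_\infty\prec1$. ∎

### D.2 Proof of Theorem 3.1

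Let the second run be edge-popup. We show by induction that $\|u-\tilde u\|\prec m^{-1/4}$ at every position. By Lemmas D.1 and D.2, it suffices to check the additional hypothesis of Lemma D.1 for an operation (9) at time $t$ in layer $l$.

All vectors with time index $s<t$ occur earlier. Hence there is a deterministic power $\Lambda\ge1$ of $\log m$ that bounds $|\tilde r_s|$, $\|b_l^s\|_\infty$ and $\|h_{l-1}^s\|_\infty$ for all $s<t$. Apply Lemma 3.1 with

$$\varphi_s=\frac{\tilde r_s\tilde b_l^s}{2\Lambda^2},\qquad\psi_s=\frac{\tilde h_{l-1}^s}{2\Lambda},\qquad\omega=4T\Lambda^3,\qquad K=1 .$$

Replacing $\tilde b_l^s$ and $\tilde h^s_{l-1}$ by their dense counterparts gives points of the cube. By the induction hypothesis, we can therefore take $\epsilon,\epsilon'\prec m^{-1/4}$. Also $\chi\prec m^{-1/4}$. It follows that

$$\|V_l^0+E_l^t\|\prec1,\qquad\|E_l^th_{l-1}^t\|+\|(E_l^t)^\top b_l^t\|\prec m^{-1/4},$$

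where the second bound uses Lemma D.2. This completes the induction.

The weights at time $t$ depend only on earlier examples, so we may take $x_t$ to be the test input $x$. This bounds the features, and $\|a\|=1$ gives the bound on the outputs. The claim about the masks follows from Lemma 3.1(a) at times $0$ and $t$. ∎

## E Global Convergence

### E.1 Useful Lemmas

Bars on signals denote their values in the untrained network $V^0$. We write $\pi_l=\sigma'(z_l)$ and

$$\mathcal K(x,x')=\sum_{l=1}^L\langle\bar b_l(x),\bar b_l(x')\rangle\,\langle\bar h_{l-1}(x),\bar h_{l-1}(x')\rangle .$$

The next lemma shows that few preactivations are near zero, and that $\mathcal K$ dominates $4^{-L}\Sigma$ up to a small error.

**Lemma E.1.** *Under Assumption 3.3, w.o.p., for all $x,x'\in\mathcal X$ and all layers:*

*(a) $\|\bar h_l\|_\infty+\|\bar g_l\|_\infty\prec1$ and $|\langle a,\bar h_L\rangle|\prec m^{-1/2}$.*

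*(b) For every $s\ge0$, the fraction of coordinates with $|\bar z_{l,i}|\le s$ is $\widetilde O(s+m^{-1/2})$.*

*(c) There are vectors $\Phi(x)=(2^{-L}\Sigma(x,\cdot),\Phi'(x))$ in $\mathcal H\oplus\mathbb R^{\mathcal X}$, of norm at most $C$, whose inner products satisfy $\Phi(x)\cdot\Phi(x')=\mathcal K(x,x')+\widetilde O(m^{-1/2})$.*

*Proof.* Each estimate below holds w.o.p. for fixed inputs, so a union bound covers $\mathcal X$. Bernstein's inequality gives

$$\langle h_0(x),h_0(x')\rangle=\Sigma(x,x')+\widetilde O(m^{-1/2}),\qquad\Sigma(x,x)=\tfrac12(1+\|x\|_2^2)\in[\tfrac12,1].$$

Since $\|V_l^0\|\le C$, all barred signals have norm at most a constant.

(a) Gaussian tails bound $\|h_0\|_\infty$. For $\bar h_l$, apply (T2) to the rows of $V_l^0$. The vector $\bar g_l$ is the image of $a$ under a matrix of bounded norm that is independent of $a$. Applying (T2) to $a/\sqrt m$ gives the remaining two bounds.

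(b) Given the earlier layers, the coordinates of $\bar z_l$ are i.i.d., symmetric and sub-Gaussian, with variance $\|\bar h_{l-1}\|^2$. By symmetry and Bernstein's inequality,

$$\|\bar h_l\|^2=\tfrac12\|\bar h_{l-1}\|^2+\widetilde O(m^{-1/2}).$$

So these variances are bounded below by a constant.

By the Berry–Esseen theorem, the law of $\bar z_{l,i}$ is within Kolmogorov distance $C\|\bar h_{l-1}\|_\infty/(\sqrt m\|\bar h_{l-1}\|)\prec m^{-1/2}$ of the centered normal law with the same variance. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical law is within a further $\log m/\sqrt m$. This proves (b). It also gives

$$\langle\bar\pi_l,\mathbf 1\rangle=\tfrac12+\widetilde O(m^{-1/2}). \tag{10}$$

(c) Let $Q_1=\operatorname{diag}(\bar\pi_1)$ and $Q_l=\operatorname{diag}(\bar\pi_l)V_l^0Q_{l-1}$, so that $\bar b_1=Q_L^\top a$ and $\|Q_l\|\le C$. Let primes refer to the input $x'$, and put $\tau_l=\frac1m\operatorname{tr}(Q_lQ_l'^\top)$. Then $\tau_1=\langle\bar\pi_1,\bar\pi_1'\rangle$.

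The rows $\xi_i$ of $V_l^0$ are independent of $Q_{l-1}$ and $Q'_{l-1}$. By (T2),

$$\tau_l=\frac1m\sum_i\bar\pi_{l,i}\bar\pi'_{l,i}\;\xi_i^\top Q_{l-1}Q_{l-1}'^\top\xi_i=\langle\bar\pi_l,\bar\pi_l'\rangle\,\tau_{l-1}+\widetilde O(m^{-1/2}).$$

Again by (T2), $\langle\bar b_1,\bar b_1'\rangle=\tau_L+\widetilde O(m^{-1/2})$. Using (10), the term $l=1$ of $\mathcal K$ equals

$$\Sigma(x,x')\prod_{l=1}^L\Big(\tfrac14+\big\langle\bar\pi_l-\tfrac12,\ \bar\pi_l'-\tfrac12\big\rangle\Big)+\widetilde O(m^{-1/2}).$$

Expand the product. Products of positive semidefinite kernels are positive semidefinite, so the main term is $4^{-L}\Sigma$ plus a positive semidefinite kernel. The terms $l\ge2$ of $\mathcal K$ are also positive semidefinite. Let $\Phi'$ be a Gram factorization on $\mathcal X$ of the sum of these remainders. The norm bound follows from $\mathcal K(x,x)\le C$. ∎

### E.2 Proof of Theorem 3.2

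A superscript $t$ denotes a signal on the input $x_t$, computed with $\Theta^t$ or, if barred, with $V^0$. Let $\Lambda\ge1$ be a power of $\log m$ that bounds the sup norms in Lemma E.1(a). Put

$$\alpha=\frac\nu{13},\qquad K=m^{2\alpha},\qquad\omega=4\Lambda^2T\eta\gamma=\frac{4\Lambda^2\sqrt T}\gamma .$$

The width condition reads $T\le m^{\alpha/2}$. For large $m$ it follows that

$$m^{-1/2}\le\omega\le m^{-12\alpha},\qquad\omega K^2\le1,\qquad\frac\chi\omega\le m^{2\alpha}T^{1/4}m^{-\nu/2}\le m^{-\alpha}.$$

We work on the events of Lemmas 3.1 and E.1. No implicit constant below depends on $t$ or $T$.

**Step 1: The signals stay close to their initial values.** We prove by induction on $t<T$ that, for all $l$,

$$\|h_l^t-\bar h_l^t\|\le m^\alpha\omega,\qquad\|b_l^t-\bar b_l^t\|\le m^{-3\alpha}. \tag{11}$$

Assume (11) at all earlier times. Lemma 3.1 applies with

$$\varphi_s=-\frac{\ell'_sb_l^s}{2\Lambda},\qquad\psi_s=\frac{h_{l-1}^s}{2\Lambda},\qquad\epsilon=m^{-3\alpha},\qquad\epsilon'=m^\alpha\omega .$$

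Dropping the superscript $t$, it gives $\|\Theta_l\|\prec1$, $\|Z_l\|\le\omega$, and

$$\|E_l\bar h_{l-1}\|\prec m^{-\alpha}\omega,\qquad\|(Z_l+E_l)^\top\bar b_l\|\prec m^{-4\alpha}. \tag{12}$$

In the forward pass, $h_0=\bar h_0$ and

$$z_l-\bar z_l=\Theta_l(h_{l-1}-\bar h_{l-1})+(Z_l+E_l)\bar h_{l-1}.$$

Induction over the layers gives $\|h_l-\bar h_l\|\le\|z_l-\bar z_l\|\prec\omega$.

If $\pi_{l,i}\ne\bar\pi_{l,i}$, then either $|\bar z_{l,i}|\le\omega^{2/3}$ or $|z_{l,i}-\bar z_{l,i}|>\omega^{2/3}$. By Lemma E.1(b) and Markov's inequality, each case covers a fraction $\widetilde O(\omega^{2/3})$ of the coordinates. Hence

$$\|\pi_l-\bar\pi_l\|\prec\omega^{1/3}\le m^{-4\alpha}. \tag{13}$$

In the backward pass, $g_L=\bar g_L$ and

$$b_l-\bar b_l=\pi_l\odot(g_l-\bar g_l)+(\pi_l-\bar\pi_l)\odot\bar g_l,$$

$$g_{l-1}-\bar g_{l-1}=\Theta_l^\top(b_l-\bar b_l)+(Z_l+E_l)^\top\bar b_l .$$

By (12) and (13), $\|b_l-\bar b_l\|\prec m^{-4\alpha}$. Both estimates improve on (11) by a factor $m^{-\alpha}$ up to logarithms, so the induction closes.

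**Step 2: The output is nearly linear.** We have

$$h_l-\bar h_l=\bar\pi_l\odot(z_l-\bar z_l)+(\pi_l-\bar\pi_l)\odot z_l ,$$

and $|z_{l,i}|\le|z_{l,i}-\bar z_{l,i}|$ wherever $\pi_{l,i}\ne\bar\pi_{l,i}$. By (13) and Cauchy–Schwarz,

$$\langle\bar g_l,h_l-\bar h_l\rangle=\langle\bar b_l,z_l-\bar z_l\rangle+\widetilde O(m^{-4\alpha}\omega).$$

Substitute

$$z_l-\bar z_l=V_l^0(h_{l-1}-\bar h_{l-1})+(Z_l+E_l)(h_{l-1}-\bar h_{l-1})+(Z_l+E_l)\bar h_{l-1}$$

and use both bounds in (12). This gives

$$\langle\bar g_l,h_l-\bar h_l\rangle=\langle\bar g_{l-1},h_{l-1}-\bar h_{l-1}\rangle+\langle\bar b_l,Z_l\bar h_{l-1}\rangle+\widetilde O(m^{-\alpha}\omega).$$

The middle term equals $-\eta\gamma\sum_{s<t}\ell'_s\langle\bar b_l^t,b_l^s\rangle\langle h_{l-1}^s,\bar h_{l-1}^t\rangle$. By (11), replacing $b_l^s$ and $h^s_{l-1}$ by their barred versions changes it by $\widetilde O(m^{-3\alpha}\omega)$.

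Sum over $l$ and multiply by $\gamma$. Since $\gamma\omega\prec\sqrt T$ and $\gamma|\langle a,\bar h_L\rangle|\prec m^{-\nu}$,

$$f_t(x_t)=-\frac1{\sqrt T}\sum_{s<t}\ell'_s\,\mathcal K(x_s,x_t)+\widetilde O(\sqrt T\,m^{-\alpha}).$$

Define $q_t=-T^{-1/2}\sum_{s<t}\ell'_s\Phi(x_s)$. By Lemma E.1(c) and $T\le m^{\alpha/2}$, for large $m$,

$$|f_t(x_t)-q_t\cdot\Phi(x_t)|\le T^{-1/2}. \tag{14}$$

**Step 3: Regret.** Let $q^\star=(2^LF,0)$, so that $q^\star\cdot\Phi(x)=F(x)$. Writing $|\cdot|$ for the Hilbert norm,

$$|q_{t+1}-q^\star|^2\le|q_t-q^\star|^2-\frac2{\sqrt T}\,\ell'_t\,(q_t-q^\star)\cdot\Phi(x_t)+\frac{C^2}T .$$

Summing over $t<T$ and using $q_0=0$ gives

$$\frac1T\sum_{t<T}\ell'_t\,\big(q_t\cdot\Phi(x_t)-F(x_t)\big)\le\frac{4^L\|F\|_{\mathcal H}^2+C^2}{2\sqrt T}.$$

Together with (14), this is the second inequality in (2). The first is convexity. ∎

### E.3 Proof of Corollary 3.1

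We first note that $\mathcal H$ is dense in the continuous functions on the ball. Suppose a finite signed measure annihilates $\mathcal H$. Integrating $\Sigma$ against it in both variables shows that it annihilates almost every ReLU unit, and hence, by continuity, every one. These units span a dense subspace (Leshno et al., 1993), so the measure is zero. Density follows from the Hahn–Banach theorem. The same argument for finitely supported measures gives $\lambda_{\min}>0$.

(a) Condition on the examples and let $\mathcal X$ consist of their inputs. For every mask,

$$|f_t(x_t)|\le\gamma\|h_0(x_t)\|\prod_l\|W_l\|_F,$$

and the right side has second moment at most $\gamma^2(m/p)^L$. Also $|F(x)|\le\|F\|_{\mathcal H}$. By Cauchy–Schwarz, the failure event of Theorem 3.2 adds at most $(1+\|F\|_{\mathcal H})/m$ to the expectation of the left side of (2). Since $f_t$ is independent of $(x_t,y_t)$, taking expectations proves the claim.

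(b) Let $F$ be the minimum-norm interpolant, for which $\|F\|_{\mathcal H}^2\le n/\lambda_{\min}$. The left side of (2) is then the average over $t$ of the largest training error of $f_t$.

(c) Choose $F\in\mathcal H$ within $\varepsilon/3$ of $F^\star$ in sup norm. Choose $T$ so that the right side of (2) is at most $\varepsilon/3$. The net has at most $(3m)^d$ points, so some $f_t$ has error at most $2\varepsilon/3$ on it.

By Step 1 above, $f_t$ has Lipschitz constant at most $\gamma\|A\|m^{-1/2}\prod_l\|\Theta_l^t\|\prec\gamma$. Since $\gamma\le\sqrt m$ and $F^\star$ is uniformly continuous, passing from the net to the ball adds $o(1)$.

(d) Let $\gamma_0=m^{1/4}$. The masks coincide with those of the run in Theorem 3.2 with $\kappa=\frac14$ and the convex 1-Lipschitz loss $\ell(\gamma_0\,\cdot\,,y)/\gamma_0$. That run has outputs $f_t/\gamma_0$ and derivatives $-y_ts_t$, where $s_t=(1+e^{y_tf_t(x_t)})^{-1}$.

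Since $s_ty_tf_t(x_t)\le1$ and $y_tF(x_t)\ge1$, each term of the middle sum in (2) is at least $s_t-1/\gamma_0$. A mistake has $s_t\ge\frac12$, and $1/\gamma_0\le T^{-1/2}$. The claim follows. ∎

## F Proof of Theorem 3.3

The entries of $\sqrt m\,V^0$ are i.i.d., symmetric and bounded, with variance $c_p^2(1-\theta^3)/(3p)=1$. The proofs of Theorems 3.1 and 3.2 use only these properties, the identity (1), and Lemma 3.1. It therefore suffices to prove Lemma 3.1 for the iteration (3).

Write $Z=Z^t$ and $M=M^t$, and define $v,w,I,J$ as in Appendix C. Since $pm\,W\odot W=1$,

$$\widehat W^t=c_pW\odot\big(U+pm\,W\odot Z/c_p\big).$$

Thus $M=\mathrm{Top}_k(S)$ with $S=|U+pm\,W\odot Z/c_p|$. Because $c_p\ge1$, the pair $(Z/c_p,S)$ satisfies the hypotheses of Lemma C.1 with the same $v$ and $w$. Hence

$$W\odot(M-\bar M)=Z/c_p+E',$$

where $E'$ and the flipped edges obey the conclusions of that lemma. Now

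$$\Theta^t-V^0=Z\odot\bar M+(Z+c_pW\odot U)\odot(M-\bar M)=pZ+\theta Z+c_p\theta E'+Y,$$

with

$$Y=Z\odot(\bar M-p)+\big(Z+c_pW\odot(U-\theta)\big)\odot(M-\bar M).$$

Since $p+\theta=1$, the rounding error is $E^t=c_p\theta E'+Y$. It remains to bound $Y$.

By Lemma C.1(a), $|Y_{ij}|\prec\omega\hat v_i\hat w_j/m$. The part of $Y$ outside $I\times J$ therefore has Frobenius norm $\widetilde O(\omega(\epsilon+\epsilon'))$.

On $I\times J$, the first summand of $Y$ has norm $\widetilde O(\mu)$, by (4) and Lemma B.1(a). The second summand has entries of size $\widetilde O(\omega K^2/m)$. By Lemma B.1(b), it has $\widetilde O(\omega K^2\sqrt m)=\widetilde O(\sqrt m)$ nonzero entries in each row and column. Its norm is at most its largest absolute row or column sum, which is $\widetilde O(\mu)$. Altogether,

$$\|Y\|\prec\chi+\omega(\epsilon+\epsilon').$$

Since $K\ge1$ and $\omega K\prec1$, this is dominated by each of the two bounds in Lemma 3.1(b). Also $\|Y\|\le\|Y\|_F\prec\omega\prec1$, which gives part (a). ∎
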